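# H^∞ Optimality of a Cone-Projected LMS Algorithm for Moving Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a constant weight vector and a small enough step size, the prediction error energy of the LMS algorithm is at most the disturbance energy. We ask whether this unit energy gain can be kept when the weights move. The initial weight error is charged μ⁻¹ times its square, and the motion is charged ν⁻¹ times the square of its total variation. We show that an O(n) modification of LMS, which projects onto a cone, has unit gain whenever the inputs satisfy (μ+2ν) sup|hᵢ|² ≤ 1. If limsup|hᵢ| = sup|hᵢ|, this condition is necessary for *any* estimator, even when the weights jump only once. Nonlinearity is essential: unless the inputs tend to zero, no linear estimator has unit gain for any ν > 0. For ±1 inputs and horizon N, linear estimators need (1+o(1))π⁻² ln²N in place of the factor 2. Finally, for bounded inputs we construct an estimator that keeps unit gain when the motion is charged a multiple of its squared p-variation, for every 1 ≤ p < 2. For constant scalar input this is impossible at p = 2.

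## 1 Introduction

The LMS algorithm [1] is valued for its ability to follow a system that changes. Its exact optimality property, however, concerns a system that does not change. Hassibi, Sayed and Kailath [2] proved that, for constant weights, exciting inputs and a step size with $\mu\sup|h_i|^2<1$, LMS minimizes the worst-case energy gain from the disturbances to the prediction errors, and that the minimum equals one.

The value one is special. It means that the error energy exceeds the noise energy by an amount that depends only on the weights, however large the noise and however long the record. It is natural to ask whether this property survives when the weights move, and at what cost. For LMS it does not: a single unit jump can produce an excess proportional to the length of the record.

In this paper we show that unit gain can be restored, and we find the exact cost. When the motion is charged $\nu^{-1}$ times its squared total variation, the step-size condition of [2] becomes

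$$(\mu+2\nu)\sup_i|h_i|^2\le1 .$$

This condition is always sufficient. It is necessary whenever the supremum is approached infinitely often. The algorithm that achieves it adds to LMS a second weight vector, confined to a ball whose radius grows by half of each overshoot. Whereas the constant-weight problem has a linear solution, this problem has none unless the inputs tend to zero.

The closest earlier result is the unit-gain tracking bound of Kivinen, Warmuth and Hassibi [5], which requires a ball containing the weights to be known in advance. Our results need no such knowledge. We also show that the leading constant in their bound can be approached without knowing the ball, but in general cannot be attained.

Secs. 2 and 3 review the known bounds and pose the problem. Sec. 4 contains the main result, and Sec. 5 gives an example. Sec. 6 treats linear estimators, and Sec. 7 treats oscillating and rough weights. Secs. 8 and 9 contain remarks and the conclusion. One longer construction is deferred to the Appendix.

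## 2 Adaptive Filtering with Moving Weights

We observe

$$d_i=h_iw_i+v_i,\qquad i\ge0, \tag{1}$$

where the inputs $h_i\in\mathbb C^{1\times n}$ are known. The weights $w_i\in\mathbb C^n$ and disturbances $v_i\in\mathbb C$ are unknown and arbitrary.

An *estimator* forms a prediction $\hat z_i$ from $d_0,\dots,d_{i-1}$ and the inputs. Its error is $e_{p,i}=h_iw_i-\hat z_i$. Our algorithms use only $h_0,\dots,h_i$ at time $i$, while our impossibility results allow the estimator to know all the inputs in advance. We take the initial guess to be zero, since any other guess can be subtracted from the data.

We write $\langle x,y\rangle=\operatorname{Re}y^*x$ and $\bar h=\sup_i|h_i|$. The inputs are *exciting* if $\sum|h_i|^2=\infty$. For a horizon $N$, the energies $\|e_p\|^2$ and $\|v\|^2$ are summed over $0\le i\le N$, and

$$P=\sum_{i=1}^N|w_i-w_{i-1}|,\qquad M=\max_{0\le i\le N}|w_i| . \tag{2}$$

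### 2.1 Constant Weights

The LMS algorithm is

$$\hat z_i=h_i\hat w_i,\qquad \hat w_{i+1}=\hat w_i+\mu h_i^*(d_i-\hat z_i),\qquad \hat w_0=0. \tag{3}$$

If $\mu\bar h^2\le1$ and $w_i=w_0$ for all $i$, then [2]

$$\|e_p\|^2\le\|v\|^2+\mu^{-1}|w_0|^2 . \tag{4}$$

### 2.2 Known Tracking Bounds

One approach treats the increments of $w_i$ as another finite-energy disturbance and applies state-space H^∞ theory [3]. Theorem 4(b) below shows that unit gain is unattainable in that formulation, even for constant scalar input.

A second approach, due to Herbster and Warmuth [4], projects the estimate onto a fixed ball. If $\mu\bar h^2\le1$ and a radius $U\ge M$ is known, projected LMS satisfies [5]

$$\|e_p\|^2\le\|v\|^2+\mu^{-1}\left(U^2+2UP\right). \tag{5}$$

This bound does not vanish with the weights, and it says nothing once they leave the ball.

The radius has been removed in work on unconstrained dynamic regret [6]–[9]. Those guarantees hold up to logarithmic factors and constants. They do not determine when the energy gain can be exactly one.

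### 2.3 The Question of Tracking

This leaves the following question.

- *Can one estimator, knowing nothing about the size or the motion of the weights, satisfy (4) with an additional term that depends only on that motion? If so, how small can the term be?*

## 3 The H^∞ Approach

### 3.1 Formulation of the Problem

A jump creates a new initial error, so we charge it quadratically, as in (4). For $\mu,\nu>0$ define the disturbance energy

$$\mathcal D=\mu^{-1}|w_0|^2+\nu^{-1}P^2+\|v\|^2 . \tag{6}$$

**Problem 1 (H^∞ Tracking Problem)** *The gain of an estimator is the least $\gamma$ such that $\|e_p\|^2\le\gamma^2\mathcal D$ for all horizons, weights and disturbances. Let $\gamma_{opt}$ be the infimum of the gain over all estimators. Determine when $\gamma_{opt}=1$, and find an optimal estimator in that case.*

We say that an estimator has *unit gain* if its gain is at most one. The problem of [2] is the limiting case $\nu=0$.

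### 3.2 An Energy Identity

Define the residual $\alpha_i=d_i-\hat z_i$, the vector $g_i=h_i^*\alpha_i$, and

$$W=\sum_{i=0}^N\left(2\operatorname{Re}\alpha_i^*\hat z_i+|\alpha_i|^2\right).$$

These quantities depend on the data but not on the weights.

**Lemma 1 (Energy Identity)** *Fix an estimator. Every residual sequence is produced by some data, and those data are consistent with every weight sequence. Moreover,*

$$\|e_p\|^2-\|v\|^2=2\sum_{i=0}^N\langle w_i,g_i\rangle-W. \tag{7}$$

*If $\hat z_i=h_i\hat w_i$, this can be written as*

$$\|e_p\|^2-\|v\|^2=2\sum_{i=0}^N\langle w_i-\hat w_i,g_i\rangle-\sum_{i=0}^N|\alpha_i|^2. \tag{8}$$

**Proof:** Define $d_i=\hat z_i+\alpha_i$ recursively, and then put $v_i=d_i-h_iw_i$. Since $v_i=\alpha_i-e_{p,i}$, we have $|e_{p,i}|^2-|v_i|^2=2\operatorname{Re}\alpha_i^*e_{p,i}-|\alpha_i|^2$. Summing gives both identities. ■

As in [2], exciting inputs force $\gamma_{opt}\ge1$. Indeed, take all $\alpha_i=0$ and a constant weight $w$, so that $\|e_p\|=\|v\|$. If $\sum|h_iw-\hat z_i|^2$ converged for $w=0$ and for every coordinate vector, the inputs would not be exciting. Hence $\|e_p\|^2/\mathcal D\to1$ for some $w$.

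The next lemma supplies the disturbances for two of our lower bounds.

**Lemma 2 (One-Jump Disturbances)** *Let $q$ be a unit vector, and suppose $|h_iq|\ge\rho>0$ at times $1\le i_1<\dots<i_m\le N$. Given real numbers $\xi_1,\dots,\xi_m$ with partial sums $S_k$ (and $S_0=0$), choose the residuals*

$$\alpha_{i_k}=\xi_k/(h_{i_k}q)^*,\qquad \alpha_i=0\ \text{ at all other times.}$$

*Then for each $1\le j\le m$ there are weights with at most one jump for which*

$$\|e_p\|^2-\mathcal D=\mu S_m^2+\nu(S_m-S_{j-1})^2-W. \tag{9}$$

**Proof:** We have $\langle q,g_{i_k}\rangle=\xi_k$. Start at $w_0=\mu S_mq$, jump by $\nu(S_m-S_{j-1})q$ at time $i_j$, and apply (7). ■

Note that $|\alpha_{i_k}|\le|\xi_k|/\rho$, and that $\hat z_{i_k}$ depends only on $\xi_1,\dots,\xi_{k-1}$.

If $0<\rho<\limsup|h_i|$, a single $q$ serves for infinitely many times. To find it, choose a subsequence along which $|h_i|$ stays above a number larger than $\rho$ and $h_i^*/|h_i|$ converges, and let $q$ be the limit.

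## 4 Main Result

### 4.1 The Cone LMS Algorithm

The algorithm stores two vectors $a_i,b_i$ and a radius $r_i$, all initially zero. At time $i$ it computes

$$\hat z_i=h_i(a_i+b_i),\qquad g_i=h_i^*(d_i-\hat z_i), \tag{10}$$

$$a_{i+1}=a_i+\mu g_i,\qquad y_i=b_i+2\nu g_i, \tag{11}$$

$$(b_{i+1},r_{i+1})=\begin{cases}(y_i,\ r_i), & |y_i|\le r_i,\\[4pt] \dfrac{r_i+|y_i|}{2}\left(\dfrac{y_i}{|y_i|},\ 1\right), & |y_i|>r_i.\end{cases} \tag{12}$$

Each step costs $O(n)$ operations. For $\nu=0$ the algorithm is LMS.

**Theorem 1 (Cone LMS Algorithm)** *Let $\mu,\nu>0$.*

*(a) If*

$$(\mu+2\nu)\,\bar h^2\le1, \tag{13}$$

*then for all horizons, weights and disturbances the algorithm (10)–(12) satisfies*

$$\|e_p\|^2\le\|v\|^2+\frac{|w_0|^2}{\mu}+\frac{|w_N-w_0|^2+P^2}{2\nu}\le\mathcal D. \tag{14}$$

*If the inputs are also exciting, then $\gamma_{opt}=1$ and the algorithm is H^∞ optimal.*

*(b) If $(\mu+2\nu)\limsup|h_i|^2>1$, then $\gamma_{opt}>1$. This remains true if the weights are allowed at most one jump.*

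*In particular, if $\limsup|h_i|=\bar h>0$, then $\gamma_{opt}=1$ if and only if (13) holds.*

The last hypothesis holds for inputs of constant nonzero norm, such as the $\pm1$ inputs in the example of [2]. It also holds almost surely for stationary ergodic inputs that are not identically zero.

The idea behind (a) is geometric. Step (12) is the orthogonal projection of $(y_i,r_i)$ onto the cone

$$\mathcal K=\{(b,r)\in\mathbb C^n\times\mathbb R:\ |b|\le r\}.$$

Append to the displacement $w_i-w_0$ the distance travelled so far. The resulting point moves only in directions that belong to $\mathcal K$. Any two elements of $\mathcal K$ have a nonnegative inner product, so the cross term that ordinarily spoils a tracking bound now has the favourable sign.

**Lemma 3** *For arbitrary vectors $g_i$ and $w_i$, the recursion for $b_i$ in (11)–(12) gives*

$$2\sum_{i=0}^N\langle w_i-w_0-b_i,g_i\rangle\le\frac{|w_N-w_0|^2+P^2}{2\nu}+2\nu\sum_{i=0}^N|g_i|^2. \tag{15}$$

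**Proof:** Put $B_i=(b_i,r_i)$ and

$$U_i=\Big(w_i-w_0,\ \sum_{j=1}^i|w_j-w_{j-1}|\Big).$$

Then $U_0=B_0=0$, and $B_i$, $U_i$ and $U_i-U_{i-1}$ all lie in $\mathcal K$. Projection onto $\mathcal K$ does not increase the distance to $U_i$, so

$$4\nu\langle w_i-w_0-b_i,g_i\rangle\le|U_i-B_i|^2-|U_i-B_{i+1}|^2+4\nu^2|g_i|^2 .$$

For $i\ge1$ we have $\langle U_i-U_{i-1},B_i\rangle\ge0$, and therefore

$$|U_i-B_i|^2-|U_{i-1}-B_i|^2\le|U_i|^2-|U_{i-1}|^2 .$$

Summing the first inequality and using the second bounds the total by $|U_N|^2+4\nu^2\sum|g_i|^2$. Dividing by $2\nu$ gives (15). ■

**Proof of Theorem 1(a):** Expanding $|w_0-a_{i+1}|^2$ and summing gives

$$2\sum_{i=0}^N\langle w_0-a_i,g_i\rangle\le\mu^{-1}|w_0|^2+\mu\sum_{i=0}^N|g_i|^2. \tag{16}$$

Add (15) and (16), and substitute in (8) with $\hat w_i=a_i+b_i$. By (13), $(\mu+2\nu)|g_i|^2\le|\alpha_i|^2$, which proves the first inequality in (14). The second follows from $|w_N-w_0|\le P$. Optimality follows because $\gamma_{opt}\ge1$ for exciting inputs. ■

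### 4.2 Necessity of the Condition

The factor 2 comes from a property of the simple random walk. When its range first reaches $R$, the walk is at distance $R$ from one of its earlier positions. Yet the expected time needed is only about $R^2/2$. Stopping times of this kind appear in [12].

**Proof of Theorem 1(b):** Choose $0<\rho<\limsup|h_i|$ and an integer $R\ge1$ such that

$$\mu+\frac{2R}{R+1}\,\nu>\rho^{-2}.$$

Let $\tau$ be the first time at which the range of a simple random walk equals $R$. Increasing the range from $r$ to $r+1$ requires leaving an interval of $r+1$ integers, starting from one of its ends. This takes $r+1$ steps on average, so $E\tau=R(R+1)/2$.

Apply Lemma 2 with $N=i_m$. Take the $\xi_k$ to be the steps of the walk up to time $\tau$, and zero afterwards. Choose $j$ to maximize $|S_m-S_{j-1}|$.

Each $\xi_k$ has conditional mean zero given its predecessors. Writing $\sigma=\min(\tau,m)$, we therefore have

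$$ES_m^2=E\sigma,\qquad EW\le\rho^{-2}E\sigma .$$

If $\tau\le m$, then $|S_m-S_{j-1}|=R$. Hence (9) gives

$$E\left(\|e_p\|^2-\mathcal D\right)\ge(\mu-\rho^{-2})E\sigma+\nu R^2\Pr(\tau\le m)=:\Delta .$$

As $m\to\infty$,

$$\Delta\to\frac{R(R+1)}2\Big(\mu+\frac{2R}{R+1}\nu-\rho^{-2}\Big)>0 .$$

Fix $m$ with $\Delta>0$. Then every estimator has $\|e_p\|^2-\mathcal D\ge\Delta$ for at least one of finitely many outcomes.

It remains to bound $\mathcal D$ uniformly. Suppose the gain is at most 2. Taking zero weights, horizon $i$ and $d_i=0$ shows that $|\hat z_i|^2\le4\sum_{j<i}|d_j|^2$. Since $d_j=\hat z_j+\alpha_j$, induction bounds all the data in our experiment independently of the estimator. The weights used are bounded as well, so $\mathcal D\le K$ for a constant $K$. Thus $\gamma_{opt}^2\ge\min(4,\,1+\Delta/K)>1$. ■

## 5 An Illustrative Example

Let $n=1$ and $h_i=1$, and run LMS with any step size $\eta\ge0$. Choose the data so that $\alpha_i=1/2$ for the first $L$ samples and $\alpha_i=-1/2$ for the next $L$. Let the weight be $0$ during the first block and $-1$ during the second. Thus the disturbance drags the estimate upward, and the true weight then jumps downward.

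For LMS,

$$W=\eta\Big(\sum\alpha_i\Big)^2+(1-\eta)\sum\alpha_i^2=(1-\eta)L/2 .$$

By (7),

$$\|e_p\|^2-\|v\|^2=(1+\eta)L/2 .$$

On the same data, cone LMS with $\mu=\nu=1/3$ has $\|e_p\|^2-\|v\|^2\le3$ for every $L$.

### 5.1 Discussion

The example does not say that LMS has infinite gain. If $\mu\bar h^2\le1$, superposition and (4) give

$$\|e_p\|\le\left(\|v\|^2+\mu^{-1}|w_0|^2\right)^{1/2}+\mu^{-1/2}P ,$$

so its gain is at most $\sqrt{1+\nu/\mu}$. What LMS loses is a bound on the excess error energy that is independent of the noise. Squaring the last inequality produces a cross term between $\|v\|$ and $P$, and the example shows that such an interaction really occurs. Cone LMS removes it.

## 6 Linear Estimators

Call an estimator *linear* if $\hat z_i=\sum_{j<i}K_{ij}d_j$, where the coefficients may depend on the inputs in any way. This class contains LMS with any data-independent step sizes, RLS with any fixed forgetting factor, and the Kalman and central H^∞ filters.

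**Theorem 2 (Linear Estimators)** *Let $\mu,\nu>0$ and $N\ge1$.*

*(a) Suppose that, for some unit vector $q$, we have $|h_iq|\ge\rho>0$ at $m\ge1$ of the times $1,\dots,N$. If a linear estimator has unit gain up to time $N$, then*

$$\Big(\mu+\frac{\ln^2(2m+1)}{\pi^2}\,\nu\Big)\rho^2\le1. \tag{17}$$

*Hence, unless $h_i\to0$, no linear estimator has unit gain over all horizons.*

*(b) A linear estimator with unit gain up to time $N$ exists if*

$$\Big(\mu+\Big(1+\frac{1+\ln N}{\pi}\Big)^2\nu\Big)\bar h^2\le1. \tag{18}$$

For $\pm1$ inputs we may take $m=N$ and $\rho=\bar h=1$. The coefficients of $\nu$ in (17) and (18) are then both $(1+o(1))\pi^{-2}\ln^2N$.

The proof rests on known facts about the $m\times m$ lower triangular matrix $T$ of ones [15, 16]. Its singular values are

$$\Big(2\sin\frac{(2k-1)\pi}{4m+2}\Big)^{-1},\qquad k=1,\dots,m .$$

Since $\sin x\le x$, their sum satisfies $\|T\|_1\ge\frac m\pi\ln(2m+1)$. A related trace trade-off for dynamic regret appears in [8].

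**Proof:** (a) For a linear estimator, the quantity $W$ in Lemma 2 is a quadratic form $\xi^TQ\xi$ with $Q$ real and symmetric. Because $\hat z_{i_k}$ does not involve $\xi_k$, we have $Q_{kk}\le\rho^{-2}$.

Let $t_j$ be the $j$th column of $T$, and put $Q'=Q-\mu t_1t_1^T$. By (9), unit gain implies

$$\nu(t_j^T\xi)^2\le\xi^TQ'\xi\qquad\text{for all }\xi\text{ and }j .$$

The singular value decomposition provides an orthonormal basis $o_1,\dots,o_m$ with $\sum_jt_j^To_j=\|T\|_1$. Take $\xi=o_j$, sum over $j$, and apply the Cauchy–Schwarz inequality:

$$\frac{\nu\|T\|_1^2}{m}\le\nu\sum_j(t_j^To_j)^2\le\operatorname{tr}Q'\le m(\rho^{-2}-\mu).$$

This gives (17). If $h_i\not\to0$, the remark after Lemma 2 lets $m$ be arbitrarily large with $\rho$ fixed.

(b) Now let $T$ have size $N$. Then $T=\Theta^2$, where $\Theta$ is the lower triangular Toeplitz matrix with entries $\theta_k=\binom{2k}{k}4^{-k}$. Since $\theta_k^2\le1/(\pi k)$ for $k\ge1$,

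$$\kappa:=\sum_{k<N}\theta_k^2\le1+\frac{1+\ln N}{\pi}.$$

Put $\Gamma=\Theta\Theta^T$, so that $\Gamma_{ii}\le\kappa$. Use (10), keep the recursion for $a_i$, and set

$$b_i=\nu\kappa\sum_{1\le j<i}\Gamma_{ij}g_j .$$

This estimator is linear. Let $H=\max_{1\le j\le N}\big|\sum_{i=j}^Ng_i\big|$. The factorization $T^T=\Theta^T\Theta^T$ and the Cauchy–Schwarz inequality give

$$\nu H^2\le\nu\kappa\sum_{i,j\ge1}\Gamma_{ij}\langle g_i,g_j\rangle\le2\sum_i\langle b_i,g_i\rangle+\nu\kappa^2\sum_i|g_i|^2 .$$

Summation by parts gives

$$2\sum_i\langle w_i-w_0,g_i\rangle\le2PH\le\nu^{-1}P^2+\nu H^2 .$$

Combining these two bounds with (16), (8) and (18) proves the claim at horizon $N$. For a shorter horizon, set the remaining residuals to zero and hold the weights fixed. ■

## 7 Oscillating and Rough Weights

### 7.1 Weights that Oscillate

If the weights travel far within a small region, the product $MP$ is much smaller than $P^2$. The bound (5) exploits this, but only when the radius is known. The next theorem shows exactly how much of its leading constant survives when the radius is unknown.

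**Theorem 3 (Unknown Radius)**

*(a) Let $\mu\bar h^2\le1$ and $0<\epsilon\le1$. There is an estimator, depending only on $\mu$ and $\epsilon$, such that for all horizons, weights and disturbances*

$$\|e_p\|^2\le\|v\|^2+\mu^{-1}\left((2+\epsilon)MP+C_\epsilon M^2\right), \tag{19}$$

*where $C_\epsilon=27(20/\epsilon)^5$.*

*(b) For $n=1$, $h_i=1$ and $\mu=1$, no estimator satisfies (19) with $\epsilon=0$ and a finite constant $C$ in place of $C_\epsilon$.*

Part (a) is an existence result. The estimator combines infinitely many projected LMS filters, and we have not tried to make $C_\epsilon$ small. It comes from the following lemma, which is proved in the Appendix.

**Lemma 4** *Let $0<\delta\le1/4$. There is a rule that computes $\hat w_i$ from $g_0,\dots,g_{i-1}$ such that, for all $N$ and all sequences $g_i$ and $w_i$,*

$$2\sum_{i=0}^N\langle w_i-\hat w_i,g_i\rangle\le(1+5\delta)\sum_{i=0}^N|g_i|^2+\frac{2(1+\delta)}{1-2\delta}MP+21\delta^{-5}M^2. \tag{20}$$

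**Proof of Theorem 3:** (a) Let $\delta=\epsilon/20$ and $\eta=\mu/(1+5\delta)$. Feed the vectors $\eta h_i^*\alpha_i$ to the rule of Lemma 4, and predict $\hat z_i=h_i\hat w_i$. Divide (20) by $\eta$ and substitute in (8). The residual terms have a nonpositive sum because $\mu\bar h^2\le1$. Since $\delta\le1/20$, we have

$$\frac{2(1+5\delta)(1+\delta)}{1-2\delta}\le2+20\delta,\qquad 21(1+5\delta)\le27 ,$$

and (19) follows.

(b) Suppose that such an estimator exists, with $C>0$. Let the $\alpha_i$ be independent random signs, and let $S_t=\sum_{i<t}\alpha_i$. Write $W_t$ for $W$ at horizon $t-1$, so that $EW_t=t$. By Lemma 1, every real weight sequence satisfies

$$W_t\ge2\sum_{i<t}w_i\alpha_i-2MP-CM^2. \tag{21}$$

Constant weights give $W_t\ge S_t^2/C\ge0$.

Fix an integer $R\ge1$ and divide the walk into legs. An odd-numbered leg ends when the walk first lies $R$ below its maximum on that leg. An even-numbered leg ends when it first lies $R$ above its minimum on that leg. Let $H_l$ be the distance from the start of leg $l$ to this extreme value. The pairs (duration, $H_l$) are independent and identically distributed.

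If $D$ is the current distance from the extreme, then $D(D+1)$ minus the elapsed time is a martingale. So a leg has mean duration $R(R+1)$. Wald's identity then gives $EH_l=R$.

On each odd leg completed by time $t$, let $w_i=R/2$ until the extreme is reached and $w_i=-R/2$ afterwards. Reverse the signs on even legs, and set $w_i=0$ after the last complete leg. With $m$ complete legs we have

$$M\le\frac R2,\qquad P\le mR+\frac R2,\qquad 2\sum_{i<t} w_i\alpha_i=R\sum_{l\le m}(H_l+R).$$

Thus (21) gives

$$W_t\ge R\sum_{l\le m}H_l-\frac{R^2}2-\frac{CR^2}4 .$$

By the strong law of large numbers, $\liminf W_t/t\ge R/(R+1)$ almost surely. Since $R$ is arbitrary, $\liminf W_t/t\ge1$ almost surely.

Bounded convergence now gives $E(1-W_t/t)_+\to0$. Because $EW_t=t$, also $E(W_t/t-1)_+\to0$. But $W_t/t\ge S_t^2/(Ct)$, so the central limit theorem keeps this expectation away from zero. This is a contradiction. ■

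### 7.2 How Rough the Weights May Be

Put $w_{-1}=0$ and define the $p$-variation

$$V_p=\sup_{-1\le i_0<i_1<\dots<i_k\le N}\Big(\sum_{l=1}^k|w_{i_l}-w_{i_{l-1}}|^p\Big)^{1/p}.$$

It decreases as $p$ increases, so a larger $p$ charges rough motion less.

**Theorem 4 (The Critical Exponent)**

*(a) If $\mu\bar h^2\le1$, the estimator of Theorem 3 with $\epsilon=1$ satisfies, simultaneously for all $1\le p<2$,*

$$\|e_p\|^2\le\|v\|^2+\frac{108\,C_1}{\mu(2-p)^2}\,V_p^2 .$$

*(b) For $n=1$ and $h_i=1$, no estimator satisfies $\|e_p\|^2\le\|v\|^2+CV_2^2$ for all horizons, weights and disturbances with a finite $C$.*

Since $|w_0|^2+\sum|w_i-w_{i-1}|^2\le V_2^2$, part (b) also rules out unit gain when the motion is charged by its energy. The threshold is dual to the one in Lépingle's martingale inequality [17]. The decomposition used for (a) is standard in that subject [18].

**Proof:** (a) Fix the data. By Lemma 1 and (19), every sequence $u$ satisfies

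$$2\sum\langle u_i,g_i\rangle\le W+\mu^{-1}C_1M(u)\big(M(u)+P(u)\big).$$

In particular $W\ge0$. Replacing $u$ by its multiples and optimizing gives

$$\sum\langle u_i,g_i\rangle\le\Big[\mu^{-1}C_1W\,M(u)\big(M(u)+P(u)\big)\Big]^{1/2}. \tag{22}$$

Suppose first that $V_p=1$. For $l\ge0$ define $w^l$ by $w^l_{-1}=0$ and

$$w_i^l=\begin{cases}w_{i-1}^l,&|w_i-w^l_{i-1}|\le2^{-l},\\ w_i,&\text{otherwise.}\end{cases}$$

Then $w^0=0$ and $|w_i-w_i^l|\le2^{-l}$. The jumps of $w^l$ are increments of $w$ along a subsequence, and each is larger than $2^{-l}$. Their lengths therefore sum to at most $2^{l(p-1)}$.

It follows that $u^l=w^l-w^{l-1}$ satisfies

$$M(u^l)\le3\cdot2^{-l},\qquad M(u^l)+P(u^l)\le4\cdot2^{l(p-1)} .$$

Apply (22) to each term of $w=\sum_{l\ge1}u^l$, and use $\sum_{l\ge1}2^{-l(2-p)/2}\le3/(2-p)$. By homogeneity we obtain, for any $w$,

$$\sum\langle w_i,g_i\rangle\le\Big(\frac{108\,C_1W}{\mu}\Big)^{1/2}\frac{V_p}{2-p}.$$

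The inequality $2xy\le x^2+y^2$ and (7) complete the proof.

(b) Let $N=2^K$, and let the $\alpha_i$ be independent random signs. Consider the dyadic intervals $I\subset[0,N]$ of lengths $L=2,4,\dots,2^K$. Define

$$\psi_I(i)=2L^{-1/2}\operatorname{dist}(i,\partial I)\quad\text{for } i\in I,$$

and $\psi_I(i)=0$ elsewhere. Then $\sum_i\psi_I(i)^2\ge L^2/3$. Khintchine's inequality, with constant $3^{-1/2}$, gives $E\big|\sum_i\psi_I(i)\alpha_i\big|\ge L/3$.

Let $w=\sum_I\pm\psi_I$, where each sign is that of $\sum_i\psi_I(i)\alpha_i$. Each of the $K$ lengths contributes at least $N/3$, so $E\sum w_i\alpha_i\ge KN/3$.

The terms of length $L$ together contribute at most $\min(2\sqrt L,\,2|i-j|/\sqrt L)$ to $|w_i-w_j|$. Summing over $L$ gives $|w_i-w_j|\le14\sqrt{|i-j|}$. Since $w_0=0$, it follows that $V_2^2\le196N$.

The supposed bound, together with (7) and $EW=N+1$, now gives

$$2KN/3\le N+1+196\,CN .$$

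This fails for large $K$. ■

## 8 Further Remarks

**A Normalized Algorithm**

In (10)–(12), use $g_i=h_i^*\alpha_i$ with

$$\alpha_i=\frac{d_i-h_i(a_i+b_i)}{1+(\mu+2\nu)|h_i|^2},$$

and output the filtered estimate $d_i-\alpha_i$. The computation in Lemma 1 gives (8) for the filtered errors, with the additional term $-2(\mu+2\nu)\sum|g_i|^2$ on the right. Hence (14) holds for the filtered errors with no restriction on the inputs. For $\nu=0$ this is the normalized LMS algorithm of [2].

**A Martingale Inequality**

Lemma 3 holds in any real Hilbert space. Let $S_j=g_1+\dots+g_j$ be a square-integrable martingale, and put $g_0=0$ and $\nu=1$. Taking weights with a single jump of $S_N-S_j$ at time $j+1$, and then expectations, gives

$$E\max_{0\le j\le N}|S_N-S_j|^2\le2E|S_N|^2 .$$

The walk of Sec. 4.2 shows that the constant is sharp. The correspondence between prediction bounds and martingale inequalities is developed in [10], and pathwise proofs of Doob's inequalities are given in [11]. That viewpoint guided our constructions.

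**Other Appearances of the Projection**

The ball with center $2\nu\sum_{j<i}g_j-b_i$ and radius $r_i$ follows the streaming enclosing-ball rule of Zarrabi-Zadeh and Chan [13]. Gradient steps projected onto a cone are also used in the conic Blackwell algorithm [14]. We have not found either one used to absorb the variation of a moving target, as in Lemma 3.

**What Remains Open**

We have not computed $\gamma_{opt}$ when (13) fails, nor the exact condition for inputs with $\limsup|h_i|<\bar h$. We also do not know whether an estimator with $O(n)$ memory can satisfy (19).

## 9 Conclusion

The unit energy gain of LMS extends to weights that move. For inputs that approach their largest norm infinitely often, the exact condition is $(\mu+2\nu)\bar h^2\le1$. A single jump already makes this condition necessary, and one projection per sample makes it sufficient for arbitrary motion. Unless the inputs tend to zero, no linear filter has this property for any $\nu>0$.

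## A Proof of Lemma 4

We run one projected filter for each radius in a geometric grid and add their weighted outputs. Combining filters over a grid is a familiar device [6, 7], and the logarithmic inequality used below is that of [19]. The additional idea is to start each filter only when the filters already running have accumulated enough to pay for it.

### A.1 The Construction

Put $\beta=1+\delta$ and $\Lambda=4\delta^{-4}$. For $k\in\mathbb Z$, put $R_k=\beta^k$ and $D_k=4R_k^2/\delta^2$. Let $G_t=\sum_{i<t}|g_i|^2$.

We define recursively a nondecreasing sequence $Z_t$ with $Z_0=0$. Filter $k$ starts at the first time $\tau_k$ at which $Z_{\tau_k}\ge\Lambda R_k^2$, with $x^k_{\tau_k}=0$. From then on, $y_i^k=x_i^k+g_i$, and $x^k_{i+1}$ is the projection of $y^k_i$ onto the ball of radius $R_k$ about the origin. Set

$$\ell_t^k=\sum_{\tau_k\le i<t}\big(|y_i^k|-R_k\big)_+,\qquad X_t^k=\sum_{\tau_k\le i<t}\big(2\langle x_i^k,g_i\rangle-\delta|g_i|^2\big),$$

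$$Z_t=\max\Big\{G_t,\ \sup_k2R_k\ell_t^k\Big\}.$$

Only filters with $\Lambda R_k^2\le Z_{t-1}$ enter this supremum, and $\ell^k_t\le\sum_{i<t}|g_i|$. Hence the definition is not circular, and $Z_t$ is finite.

The output is

$$\hat w_t=\sum_{k:\tau_k\le t}p_t^kx_t^k,\qquad p_t^k=\frac1{1+e^{-X_t^k/D_k}} .$$

The series converges absolutely, because $k$ is bounded above and $|x^k_t|\le R_k$.

Let $t=N+1$. We bound the two sums in (20) separately, each in terms of $Z_t$.

### A.2 The Estimates

Define $\Phi_i^k=D_k\ln(1+e^{X_i^k/D_k})$, so that $\Phi_i^k\ge\max(0,X_i^k)$ and $\Phi^k_{\tau_k}=D_k\ln2$.

For $i\ge\tau_k$, let $s=2\langle x_i^k,g_i\rangle/D_k$. Then $s^2\le\delta|g_i|^2/D_k$, and so

$$\Phi^k_{i+1}-\Phi_i^k\le D_k\ln\big(1+p_i^k(e^{s-s^2}-1)\big).$$

If $s\ge-1/2$, then $e^{s-s^2}\le1+s$, and the right side is at most $2p_i^k\langle x_i^k,g_i\rangle$.

If $s<-1/2$, the right side is negative, and hence at most $2p_i^k\langle x_i^k,g_i\rangle+2R_k|g_i|$. This case requires $R_k<\delta^2|g_i|$. The extra terms therefore sum over $k$ to at most $2\beta\delta|g_i|^2\le4\delta|g_i|^2$.

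Every filter started by time $t$ has $R_k^2\le Z_t/\Lambda$, and $\beta^2/(\beta^2-1)\le1/\delta$. The starting values thus satisfy

$$\sum_{k:\tau_k\le t}D_k\ln2\le\frac4{\delta^2}\cdot\frac{Z_t}{\Lambda\delta}=\delta Z_t .$$

Summing over $i$ and $k$ gives

$$\sum_{k:\tau_k\le t}\Phi_t^k\le2\sum_{i<t}\langle\hat w_i,g_i\rangle+4\delta G_t+\delta Z_t. \tag{A.1}$$

Next, $2R_k(|y_i^k|-R_k)_+\le|y_i^k|^2-|x_{i+1}^k|^2$. Since $x^k_{\tau_k}=0$, summing gives

$$2R_k\ell_t^k\le\sum_{\tau_k\le i<t}\big(|y_i^k|^2-|x_i^k|^2\big)\le X_t^k+(1+\delta)G_t .$$

Hence $Z_t\le\sum_k\Phi^k_t+(1+\delta)G_t$. Together with (A.1), this yields

$$(1-\delta)Z_t\le2\sum_{i<t}\langle\hat w_i,g_i\rangle+(1+5\delta)G_t. \tag{A.2}$$

### A.3 The Weights

If $M=0$, then (A.2) already proves the lemma. Assume $M>0$.

For any filter $j$, write $g_i=(x^j_{i+1}-x^j_i)+(y_i^j-x_{i+1}^j)$ and sum the first term by parts. For $\tau_j\le s\le t$ this gives

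$$\sum_{\tau_j\le i<s}\langle w_i,g_i\rangle\le M\ell_s^j+R_j\Big(M+\sum_{\tau_j<i<s}|w_i-w_{i-1}|\Big). \tag{A.3}$$

Let $k$ be the least integer with $R_k\ge M/(1-2\delta)$. Then

$$R_k\le\frac{\beta M}{1-2\delta}\le\frac{5M}2 .$$

Times with $Z_{i+1}=0$ have $g_i=0$ and can be ignored. Partition the other times $i<t$ into the sets

$$J_j=\{i:\ \Lambda R_j^2\le Z_{i+1}<\Lambda R_{j+1}^2\}\quad(j<k),\qquad J_k=\{i:\ Z_{i+1}\ge\Lambda R_k^2\}.$$

Each nonempty $J_j$ is an interval $\{\tau_j-1,\dots,s_j-1\}$. Let $P_j$ be the variation of $w$ within it, so that $\sum_jP_j\le P$. We estimate the first term of each interval directly and the remaining terms by (A.3).

For $j<k$, both $|g_{\tau_j-1}|^2$ and $2R_j\ell^j_{s_j}$ are at most $Z_{s_j}$, which is less than $\Lambda\beta^2R_j^2$. Since $\Lambda\ge1024$ and $\beta\le5/4$,

$$2\sum_{i\in J_j}\langle w_i,g_i\rangle\le\big(2\beta\sqrt\Lambda+\Lambda\beta^2+2\big)MR_j+2R_jP_j\le2\Lambda MR_j+2R_kP_j .$$

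If $J_k$ is nonempty, we use $2M|g_{\tau_k-1}|\le\delta Z_t+M^2/\delta$ and $2M\ell_t^k\le(1-2\delta)Z_t$ to obtain

$$2\sum_{i\in J_k}\langle w_i,g_i\rangle\le(1-\delta)Z_t+\frac{M^2}\delta+2R_k(M+P_k).$$

Add these bounds, noting that $\sum_{j<k}R_j=R_k/\delta$. The result is

$$2\sum_{i<t}\langle w_i,g_i\rangle\le(1-\delta)Z_t+\frac{2\beta}{1-2\delta}MP+\Big(\frac{20}{\delta^5}+\frac1\delta+5\Big)M^2 .$$

The last coefficient is at most $21\delta^{-5}$. Substituting (A.2) proves (20). ■
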